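\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\fstar}{f^*}
\newcommand{\gstar}{g^*}
\newcommand{\hn}[1]{\|#1\|_{\calH_m}}
\newcommand{\Ln}[1]{\|#1\|_{L_2(\Pi)}}
\newcommand{\lone}[1]{\|#1\|_{\ell_1}}
\newcommand{\ltwo}[1]{\|#1\|_{\ell_2}}

\title{An Elementary Proof of the Sharp Convergence Rate of\\
Multiple Kernel Learning with Elastic-net Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Suzuki, Tomioka and
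Sugiyama on the convergence rate of elastic-net multiple kernel learning (MKL)
for a sparse target. A difference-of-squares identity shows that the
block-$\ell_1$ penalty controls the squared block-$\ell_1$ norm of the error.
After that, it suffices to bound finitely many sample means in Hilbert spaces,
which we do by one exponential moment computation. No empirical process theory
is used. Both rates of the theorem follow from a single inequality. This
inequality also removes the restrictions on the number of active kernels,
allows the block-$\ell_2$ penalty to vanish, and yields a better dependence on
the number of active kernels.
\end{abstract}

\section{Introduction}

A kernel method can only be as good as its kernel. \emph{Multiple kernel
learning} (MKL) selects the kernel from data, as a combination of $M$ given
candidates \citep{Lanckriet04}. This amounts to fitting a sum of functions, one
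from each reproducing kernel Hilbert space (RKHS), with the sum of their norms
as penalty \citep{Bach04}. That method is called \emph{block-$\ell_1$ MKL}.
Adding the sum of the squared norms to the penalty gives \emph{elastic-net MKL}.

Suppose that there are $n$ samples, that the target has $d$ non-zero components,
and that the $k$-th eigenvalue of each kernel is $O(k^{-1/s})$.
For a smooth target, \citet{KY08} obtained the rate
$d^{\frac{1-s}{1+s}}n^{-\frac{1}{1+s}}+d\log(M)/n$ for block-$\ell_1$ MKL.
The main theorem of \citet[Theorem~1]{STS11} extends this rate to elastic-net
MKL and, for small $d$, replaces its first term by $dn^{-\frac{2}{2+s}}$.
Their proof rests on a uniform bound for an empirical process (their Lemma~8).
That bound combines local Rademacher complexities, symmetrization, the
contraction inequality, Talagrand's inequality, and peeling in four parameters.
Each of the two rates is then extracted by its own argument.

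Related rates were proved by \citet{Meier09}, \citet{KY10}, \citet{RWY12} and
\citet{SS13}. These papers treat different estimators, whose penalties include
the empirical $L_2$ norms of the components, and they also rely on empirical
process theory. The closest in its conclusions is \citet{SS13}, which assumes in
addition an interpolation inequality for the sup-norm. We know of no proof of
the theorem of \citet{STS11} other than the original one.

This paper makes three contributions.
\begin{itemize}
\item We prove that theorem in full, without quoting any concentration
inequality or complexity bound. The only probabilistic ingredient is
Lemma~\ref{lem:mean}, which we derive from Markov's inequality.
\item We obtain both rates from one bound (Theorem~\ref{th:general}), in which
the curvature comes from the block-$\ell_1$ penalty alone. Each rate therefore
holds for every $d$, and for block-$\ell_1$ MKL as well.
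\item We show that a different choice of the regularization parameter gives the
smaller leading term $d^{\frac{2-s}{2+s}}n^{-\frac{2}{2+s}}$
(Corollary~\ref{cor:better}).
\end{itemize}
The separate results of \citet{STS11} on near-sparse targets and on support
consistency are not treated here.

\section{Preliminaries}

This section fixes the estimator and the notation. The assumptions carry the
same labels as in \citet{STS11}.

\subsection{Formulation}

Let $(x_i,y_i)_{i=1}^n$ be independent copies of
$(X,Y)\in\calX\times\mathbb{R}$, and let $\Pi$ be the law of $X$. We write $P$
for expectation over $(X,Y)$ and $P_n$ for the sample average. Let
$\calH_1,\dots,\calH_M$ be RKHSs on $\calX$ with measurable kernels
$k_1,\dots,k_M$. An element $f=(f_1,\dots,f_M)$ of
$\calH=\calH_1\oplus\dots\oplus\calH_M$ also stands for the function
$\sum_m f_m$, and $f_I$ keeps only the components indexed by $I$. Put
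\[
\lone{f}=\sum_{m=1}^M\hn{f_m},\qquad \ltwo{f}^2=\sum_{m=1}^M\hn{f_m}^2 .
\]
The elastic-net MKL estimator is any
\begin{equation}\label{eq:estimator}
\fhat\in\mathop{\arg\min}_{f\in\calH}\;
P_n(Y-f)^2+\lambda_1\lone{f}+\lambda_2\ltwo{f}^2 .
\end{equation}
The case $\lambda_2=0$ is block-$\ell_1$ MKL.

\subsection{Notations and Assumptions}

The covariance operator $T_m:\calH_m\to\calH_m$ is defined by
$\langle f_m,T_mg_m\rangle_{\calH_m}=P(f_mg_m)$. In particular,
$\hn{T_m^{1/2}f_m}=\Ln{f_m}$.

\begin{Assumption}[Basic Assumptions]\
\begin{enumerate}
\item[\rm(A1)] $\EE[Y|X]=\fstar(X)$ for some $\fstar\in\calH$, and
$\epsilon=Y-\fstar(X)$ satisfies $|\epsilon|\le L$ for some $L>0$.
\item[\rm(A2)] Every $\calH_m$ is separable, and $k_m(x,x)\le1$ for all $x$.
\item[\rm(A3)] For every $m$, $\fstar_m=T_m^{1/2}\gstar_m$ with
$\gstar_m\in\calH_m$.
\end{enumerate}
\end{Assumption}

Condition (A3) is the operator form of the convolution condition in
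\citet{STS11}. Their (A1) also bounds the noise variance from below, which we do
not need. By (A2), $\hn{k_m(x,\cdot)}\le1$, so $\|f\|_\infty\le\lone{f}$ and
$T_m$ has trace at most one. Its eigenvalues $\mu_{1,m}\ge\mu_{2,m}\ge\cdots$
are those of the Mercer expansion of $k_m$.

Let $I_0=\{m\mid\fstar_m\ne0\}$, $J_0=I_0^c$ and $d=|I_0|$. We take
$d\ge1$.\footnote{If $d=0$, Step~1 in the proof of Theorem~\ref{th:general}
uses only \eqref{eq:dev1} and gives $\fhat=0=\fstar$, so
Theorem~\ref{th:main} holds in that case too.}
The \emph{effective dimension} of the active kernels is
\[
\calN(a)=\max_{m\in I_0}\operatorname{tr}\big[T_m(T_m+a)^{-1}\big]
=\max_{m\in I_0}\sum_{k\ge1}\frac{\mu_{k,m}}{\mu_{k,m}+a}\qquad(a>0).
\]

\section{Convergence Rate of Elastic-net MKL}

We now state the results and explain the idea of the proof. Three further
assumptions are involved.

\begin{Assumption}[Boundedness Assumption]
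For some constants $C_1$ and $R$,
\[
\hn{\gstar_m}\le C_1\hn{\fstar_m}\quad(m\in I_0),\qquad
\lone{\fstar}+\ltwo{\fstar}^2\le R.\tag{A4}
\]
\end{Assumption}

\begin{Assumption}[Spectral Assumption]
For some constants $0<s<1$ and $C_2$,
\[
\mu_{k,m}\le C_2k^{-1/s}\qquad(k\ge1,\ 1\le m\le M).\tag{A5}
\]
\end{Assumption}

Let $\kappa(I_0)$ be the largest and $\rho(I_0)$ the smallest non-negative
number such that, for all $f\in\calH$,
\[
\kappa(I_0)\sum_{m\in I_0}\Ln{f_m}^2\le\Ln{f_{I_0}}^2,\qquad
|P(f_{I_0}f_{J_0})|\le\rho(I_0)\Ln{f_{I_0}}\Ln{f_{J_0}}.
\]

\begin{Assumption}[Incoherence Assumption]
For some constant $C_3>0$,
\[
\kappa(I_0)\big(1-\rho^2(I_0)\big)\ge C_3^{-1}.\tag{A6}
\]
\end{Assumption}

\subsection{Sparse Situation}

Throughout, $F_0=20(1+L+4R)$.

\begin{Theorem}\label{th:main}
Assume (A1)--(A6), and fix $K>0$, $\tilde K_2\ge0$ and $F\ge2F_0$. There is a
constant $C$, depending only on $s,C_1,C_2,C_3,L,R,K,\tilde K_2,F$, such that
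for every $t\ge0$ each of the following bounds holds with probability at least
$1-n^{-1}$.
\begin{enumerate}
\item If $t\ge\log\log(R\sqrt n)+\log M$,
$\lambda_1=\max\Big\{Kn^{-\frac1{2+s}}+\tilde K_2\sqrt{\frac tn},\,
F\sqrt{\frac{\log(Mn)}{n}}\Big\}$ and $0\le\lambda_2\le\lambda_1$, then
\begin{equation}\label{eq:rate1}
\Ln{\fhat-\fstar}^2\le C\Big(dn^{-\frac2{2+s}}+\frac{dt}{n}\Big).
\end{equation}
\item If $\lambda_1=\max\Big\{K(1+\sqrt t)n^{-\frac12},\,
F\sqrt{\frac{\log(Mn)}{n}}\Big\}$ and $0\le\lambda_2\le\lambda_1$, then
\begin{equation}\label{eq:rate2}
\Ln{\fhat-\fstar}^2\le
C\Big(d^{\frac{1-s}{1+s}}n^{-\frac1{1+s}}+\frac{d(\log(Mn)+t)}{n}\Big).
\end{equation}
\end{enumerate}
\end{Theorem}

This contains Theorem~1 of \citet{STS11}. There, \eqref{eq:rate1} is stated for
$d^{3+s}\le n$ and $\lambda_2=\lambda_1$, \eqref{eq:rate2} is stated for
$d^{3+s}>n$, and the probability is $1-e^{-t}-n^{-1}$. Choosing $C_3$ to give
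equality in (A6) makes the constants depend on $\kappa(I_0)$ and $\rho(I_0)$, as
they do there.

Theorem~\ref{th:main} follows by substitution from the next bound, which does
not need (A5).

\begin{Theorem}\label{th:general}
Assume (A1)--(A4) and (A6). Let $u\ge1$, $\lambda_1\ge F_0\sqrt{u/n}$ and
$0\le\lambda_2\le\lambda_1$. With probability at least $1-3M^2e^{-u}$, we have
$\Ln{\fhat-\fstar}\le4R$ and
\[
\Ln{\fhat-\fstar}^2\le C_0\,d\Big(\lambda_1^2+\frac{\calN(d\lambda_1)}{n}\Big),
\]
where $C_0$ depends only on $C_1,C_3,L,R$.
\end{Theorem}

If $\lambda_1$ may depend on $d$, the two terms can be balanced.

\begin{Corollary}\label{cor:better}
Assume (A1)--(A6). Let
$\lambda_1=\max\big\{(d^sn)^{-\frac1{2+s}},\,2F_0\sqrt{\log(Mn)/n}\big\}$ and
$0\le\lambda_2\le\lambda_1$. With probability at least $1-n^{-1}$,
\[
\Ln{\fhat-\fstar}^2\le
C\Big(d^{\frac{2-s}{2+s}}n^{-\frac2{2+s}}+\frac{d\log(Mn)}{n}\Big),
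\]
where $C$ depends only on $s,C_1,C_2,C_3,L,R$.
\end{Corollary}

The first term improves on that of \eqref{eq:rate1} by the factor
$d^{\frac{2s}{2+s}}$. It is also smaller than that of \eqref{eq:rate2} when
$d<\sqrt n$; for larger $d$, both are at most $d/n$. The bound of \citet{SS13}
for their estimator has the same exponents when $\ltwo{\gstar}$ is of order
$d^{-1/2}$.

\subsection{Idea of the Proof and Relation to Existing Analyses}

Write $h=\fhat-\fstar$. The original proof bounds the change in the
block-$\ell_1$ penalty on $I_0$ by its linear part. We use instead the identity
\[
\hn{\fhat_m}-\hn{\fstar_m}
=\frac{\hn{h_m}^2+2\langle\fstar_m,h_m\rangle_{\calH_m}}
{\hn{\fhat_m}+\hn{\fstar_m}} .
\]
The denominators add up to at most $4R$. By the Cauchy--Schwarz inequality, the
quadratic parts therefore add up to at least $\lone{h}^2/(4R)$, with no loss in
$d$ or $M$. Hence the penalty absorbs even the crude estimate
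$|(P-P_n)h^2|\lesssim\sqrt{\log(Mn)/n}\,\lone{h}^2$, and the quadratic empirical
process needs no localization. The remaining term $P_n(\epsilon h)$ is linear in
$h$, so it is controlled by norms of sample means.

Several ingredients come from earlier work. The a priori bound on $\lone{\fhat}$
and the use of (A6) follow \citet{KY08,KY10} and \citet{STS11}. The curvature of
a single RKHS norm is used, with one constant for all blocks, in the proofs of
Theorems~3 and~4 of \citet{STS11}; see also \citet{Bach08}. Our Cauchy--Schwarz
step is the one that compares total variation with triangular discrimination
\citep{Topsoe00}, and the strong convexity of an entropy penalty plays a related
role in \citet{Kol09}. Bounding a quadratic form by its largest entry times a
squared $\ell_1$ norm is standard for the Lasso \citep{GB09}. Normalizing the
noise by $(T_m+a)^{-1/2}$ is standard for kernel ridge regression
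\citep{Zhang05,CDV07}. Up to its constant, Lemma~\ref{lem:mean} is a known
consequence of Talagrand's inequality \citep{Bousquet02}. Our direct proof of it
follows the approach of \citet{Pinelis94} and \citet{RS15}, who control the norm
of a sum one increment at a time. What we add is the observation that the
weights in the identity above make these elementary tools sufficient for the
sharp rate.

\section{Conclusions}

The sharp convergence rate of elastic-net MKL for a sparse target follows from
an identity for the block-$\ell_1$ penalty and a bound for sample means in a
Hilbert space. The proof shows that, under (A1)--(A6), the exponent
$\frac{2}{2+s}$ is already achieved without the block-$\ell_2$ penalty. We have
not investigated whether the dependence on $d$ in Corollary~\ref{cor:better} is
optimal under these assumptions.

\appendix
\section{Proofs of the Theorems}

We use one deterministic and one probabilistic lemma. For $f\in\calH$, put
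$h=f-\fstar$, $w_m=\hn{f_m}+\hn{\fstar_m}$, and
\[
W=\sum_{m=1}^Mw_m,\qquad
Q=\sum_{m:\,w_m>0}\frac{\hn{h_m}^2}{w_m},\qquad
S=\sum_{m\in I_0}\Ln{h_m}.
\]

\begin{Lemma}\label{lem:det}
Under (A3), (A4) and (A6), every $f\in\calH$ satisfies
\begin{gather}
\lone{f}-\lone{\fstar}\ge Q-2C_1S,\qquad
\ltwo{f}^2-\ltwo{\fstar}^2\ge-2C_1RS,\label{eq:penalty}\\
\lone{h_{J_0}}\le Q,\qquad \lone{h}^2\le WQ,\qquad
S\le\sqrt{C_3d}\,\Ln{h}.\label{eq:norms}
\end{gather}
\end{Lemma}

\begin{proof}
For $m\in I_0$, (A3) and (A4) give
\[
|\langle\fstar_m,h_m\rangle_{\calH_m}|
=|\langle\gstar_m,T_m^{1/2}h_m\rangle_{\calH_m}|\le C_1\hn{\fstar_m}\Ln{h_m}.
\]
For $m\in J_0$ we have $\fstar_m=0$. Thus, for every $m$,
\[
\hn{f_m}^2-\hn{\fstar_m}^2\ge\hn{h_m}^2-2C_1\hn{\fstar_m}\Ln{h_m}.
\]
Dividing by $w_m\ge\hn{\fstar_m}$ and summing over the $m$ with $w_m>0$ gives
the first part of \eqref{eq:penalty}. Summing without dividing gives the second,
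because $\hn{\fstar_m}\le R$.

The first part of \eqref{eq:norms} holds because $w_m=\hn{h_m}$ on $J_0$. The
second is the Cauchy--Schwarz inequality. For the third, with $\rho=\rho(I_0)$,
\begin{align*}
\Ln{h}^2&\ge\Ln{h_{I_0}}^2-2\rho\Ln{h_{I_0}}\Ln{h_{J_0}}+\Ln{h_{J_0}}^2\\
&\ge(1-\rho^2)\Ln{h_{I_0}}^2\ge\frac1{C_3}\sum_{m\in I_0}\Ln{h_m}^2
\ge\frac{S^2}{C_3d}.\qedhere
\end{align*}
\end{proof}

The second lemma is proved in Appendix~\ref{sec:dev}.

\begin{Lemma}\label{lem:dev}
Assume (A1) and (A2). For $u\ge1$ and $a\ge\sqrt{u/n}$, put $\eta=5\sqrt{u/n}$
and $\zeta=5\sqrt{(u+\calN(a))/n}$. With probability at least $1-3M^2e^{-u}$,
all $f\in\calH$ satisfy
\begin{align}
|P_n(\epsilon f)|&\le L\eta\lone{f},\label{eq:dev1}\\
|(P-P_n)f^2|&\le2\eta\lone{f}^2,\label{eq:dev2}\\
|P_n(\epsilon f_m)|&\le L\zeta\big(\Ln{f_m}+\sqrt a\,\hn{f_m}\big)
\qquad(m\in I_0).\label{eq:dev3}
\end{align}
\end{Lemma}

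\begin{proof}[Proof of Theorem~\ref{th:general}]
We work on the event of Lemma~\ref{lem:dev} with $a=d\lambda_1\ge\sqrt{u/n}$,
and define $h,W,Q,S$ with $f=\fhat$. The choice of $F_0$ ensures that
\begin{equation}\label{eq:absorb}
(2L+8R)\eta\le\lambda_1/2 .
\end{equation}
Comparing the objective in \eqref{eq:estimator} at $\fhat$ and at $\fstar$ gives
\begin{equation}\label{eq:basic}
P_nh^2+\lambda_1\big(\lone{\fhat}-\lone{\fstar}\big)
+\lambda_2\big(\ltwo{\fhat}^2-\ltwo{\fstar}^2\big)\le2P_n(\epsilon h).
\end{equation}

\noindent\textit{(Step 1)} The left side of \eqref{eq:basic} is at least
$\lambda_1(W-2\lone{\fstar}-\ltwo{\fstar}^2)$. By \eqref{eq:dev1} and
\eqref{eq:absorb}, the right side is at most $2L\eta W\le\lambda_1W/2$. Hence
\[
\Ln{h}\le\lone{h}\le W\le4\lone{\fstar}+2\ltwo{\fstar}^2\le4R .
\]

\noindent\textit{(Step 2)} By Step~1 and \eqref{eq:norms}, $\lone{h}^2\le4RQ$.
So \eqref{eq:dev2} gives
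\[
P_nh^2\ge\Ln{h}^2-8R\eta Q .
\]
Applying \eqref{eq:dev1} to $h_{J_0}$, and \eqref{eq:dev3} to each $h_m$ with
$m\in I_0$, gives
\[
P_n(\epsilon h)\le L\eta Q+L\zeta S+2L\zeta\sqrt{Rd\lambda_1Q}.
\]
Insert these two bounds and \eqref{eq:penalty} into \eqref{eq:basic}, and use
\eqref{eq:absorb} and $\lambda_2\le\lambda_1$. With
$\alpha=C_1(1+R)\lambda_1+L\zeta$, we get
\begin{align*}
\Ln{h}^2+\frac{\lambda_1}{2}Q
&\le2\alpha S+4L\zeta\sqrt{Rd\lambda_1Q}\\
&\le\frac12\Ln{h}^2+2C_3d\alpha^2+\frac{\lambda_1}{2}Q+8L^2Rd\zeta^2 .
\end{align*}
The last line uses $S\le\sqrt{C_3d}\,\Ln{h}$ and, twice, the inequality of
arithmetic and geometric means. Therefore
\[
\Ln{h}^2\le d\,(4C_3\alpha^2+16L^2R\zeta^2).
\]
Since $\zeta^2\le\lambda_1^2+25\,\calN(d\lambda_1)/n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:better}]
There is nothing to prove for $n=1$. For $n\ge2$, take $u=3\log(Mn)$. Then
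$u\ge1$ and $3M^2e^{-u}\le n^{-1}$, and all three choices of $\lambda_1$ satisfy
$\lambda_1\ge F_0\sqrt{u/n}$. By (A5),
\[
\calN(a)\le\int_0^\infty\min\Big\{1,\frac{C_2}{a}r^{-1/s}\Big\}\,\mathrm{d}r
=\frac{(C_2/a)^s}{1-s}.
\]
Let $C$ denote a constant that may change from line to line. By
Theorem~\ref{th:general}, with probability at least $1-n^{-1}$, we have
$\Ln{\fhat-\fstar}\le4R$ and
\begin{equation}\label{eq:poly}
\Ln{\fhat-\fstar}^2\le C\Big(d\lambda_1^2+\frac{d^{1-s}}{n\lambda_1^{s}}\Big).
\end{equation}

\noindent\textit{The bound \eqref{eq:rate1}.} We have
$\lambda_1\ge Kn^{-\frac1{2+s}}$ and $\log(n)/n\le Cn^{-\frac2{2+s}}$, so the
right side of \eqref{eq:poly} is at most
$Cd\big(n^{-\frac2{2+s}}+(t+\log M)/n\big)$. If $R\sqrt n\ge e$, then
$\log M\le t$ and \eqref{eq:rate1} follows. Otherwise
$\Ln{\fhat-\fstar}^2\le16R^2\le16e^2/n$, which also implies \eqref{eq:rate1}.

\smallskip
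\noindent\textit{The bound \eqref{eq:rate2}.} We have
$K^2/n\le\lambda_1^2\le C(\log(Mn)+t)/n$. The upper bound handles the first term
of \eqref{eq:poly}. By the lower bound and $\frac s2\le\frac{s}{1+s}$, the
second term is at most a constant times
\[
\frac dn\Big(\frac{n}{d^2}\Big)^{\frac s2}
\le\frac dn+\frac dn\Big(\frac{n}{d^2}\Big)^{\frac{s}{1+s}}
=\frac dn+d^{\frac{1-s}{1+s}}n^{-\frac1{1+s}} .
\]

\noindent\textit{The corollary.} Here $d^sn\lambda_1^{2+s}\ge1$, so the second
term of \eqref{eq:poly} is at most the first. Substituting the value of
$\lambda_1$ into $d\lambda_1^2$ gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:dev}}\label{sec:dev}

All three estimates come from the following bound.

\begin{Lemma}\label{lem:mean}
Let $1\le u\le v$. Let $\xi$ be a centered random vector in a separable Hilbert
space such that
\[
\|\xi\|^2\le\max\{1,n/u\},\qquad \EE\|\xi\|^2\le v,\qquad
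\EE\langle b,\xi\rangle^2\le\|b\|^2\quad\text{for every vector } b .
\]
Then the mean $\bar\xi$ of $n$ independent copies $\xi_1,\dots,\xi_n$ satisfies
$\|\bar\xi\|\le5\sqrt{v/n}$ with probability at least $1-e^{-u}$. In particular,
if $\xi$ is centered and $\|\xi\|\le1$, one may take $v=u$.
\end{Lemma}

\begin{proof}
If $u>n$, then $\|\bar\xi\|\le1\le5\sqrt{v/n}$. Otherwise put
$z_i=u\xi_i/\sqrt{nv}$, so that
\[
\|z_i\|\le1,\qquad \EE\|z_i\|^2\le u^2/n,\qquad
\EE\langle b,z_i\rangle^2\le(u/n)\|b\|^2 .
\]
Let $\psi(b)=\sqrt{u^2+\|b\|^2}$. For a fixed vector $b$, concavity of the
square root and $\psi(b)\ge u$ give
\[
\psi(b+z_i)-\psi(b)\le U+V,\qquad\text{where}\quad
U=\frac{\langle b,z_i\rangle}{\psi(b)},\quad V=\frac{\|z_i\|^2}{2u}.
\]
Here $|U|\le1$, $\EE U=0$, $\EE U^2\le u/n$, $0\le V\le1/2$ and
$\EE V\le u/(2n)$. Since $e^r\le1+r+r^2$ for $r\le3/2$, and
$(U+V)^2\le2U^2+V$, we obtain
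\[
\EE e^{U+V}\le1+2\EE U^2+2\EE V\le e^{3u/n}.
\]
Apply this with $b=z_1+\dots+z_{i-1}$, conditionally on $z_1,\dots,z_{i-1}$, for
$i=n,\dots,1$. This gives
$\EE e^{\psi(z_1+\dots+z_n)}\le e^{\psi(0)+3u}=e^{4u}$. By Markov's inequality,
$\|z_1+\dots+z_n\|\le5u$ with probability at least $1-e^{-u}$, which is the
claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $\Phi_m=k_m(X,\cdot)$, so that $\hn{\Phi_m}\le1$ and
$f_m(X)=\langle f_m,\Phi_m\rangle_{\calH_m}$. We apply Lemma~\ref{lem:mean} to
the $M+M^2+d\le3M^2$ centered vectors below and take a union bound.

\smallskip
\noindent(i) For each $m$, take $\xi=\epsilon\Phi_m/L$. Then $\|\xi\|\le1$, so
$\|\bar\xi\|\le\eta$ and
\[
|P_n(\epsilon f_m)|=L|\langle f_m,\bar\xi\rangle|\le L\eta\hn{f_m}.
\]
Summing over $m$ gives \eqref{eq:dev1}.

\smallskip
\noindent(ii) For each pair $(m,m')$, take
$\xi=\frac12\big(\Phi_m\otimes\Phi_{m'}-\EE[\Phi_m\otimes\Phi_{m'}]\big)$ in the
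Hilbert tensor product $\calH_m\otimes\calH_{m'}$. Again $\|\xi\|\le1$, so
\[
|(P_n-P)(f_mf_{m'})|=2|\langle f_m\otimes f_{m'},\bar\xi\rangle|
\le2\eta\hn{f_m}\|f_{m'}\|_{\calH_{m'}}.
\]
Summing over all pairs gives \eqref{eq:dev2}.

\smallskip
\noindent(iii) For each $m\in I_0$, take $\xi=\epsilon(T_m+a)^{-1/2}\Phi_m/L$.
Then $\|\xi\|^2\le1/a\le\sqrt{n/u}\le\max\{1,n/u\}$, and for $b\in\calH_m$,
\[
\EE\langle b,\xi\rangle^2\le\Ln{(T_m+a)^{-1/2}b}^2
=\langle b,T_m(T_m+a)^{-1}b\rangle\le\|b\|^2 .
\]
Summing the first inequality over an orthonormal basis gives
$\EE\|\xi\|^2\le\calN(a)$. So Lemma~\ref{lem:mean} applies with $v=u+\calN(a)$
and gives $\|\bar\xi\|\le\zeta$. Hence
\[
|P_n(\epsilon f_m)|=L|\langle(T_m+a)^{1/2}f_m,\bar\xi\rangle|
\le L\zeta\big(\Ln{f_m}^2+a\hn{f_m}^2\big)^{1/2},
\]
which implies \eqref{eq:dev3}.
\end{proof}

\begin{thebibliography}{17}

\bibitem[Bach(2008)]{Bach08}
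F.~R. Bach.
\newblock Consistency of the group lasso and multiple kernel learning.
\newblock \emph{Journal of Machine Learning Research}, 9:1179--1225, 2008.

\bibitem[Bach et~al.(2004)]{Bach04}
F.~R. Bach, G.~Lanckriet, and M.~Jordan.
\newblock Multiple kernel learning, conic duality, and the SMO algorithm.
\newblock In \emph{International Conference on Machine Learning}, 2004.

\bibitem[Bousquet(2002)]{Bousquet02}
O.~Bousquet.
\newblock A Bennett concentration inequality and its application to suprema of
empirical processes.
\newblock \emph{C. R. Acad. Sci. Paris, Ser. I}, 334:495--500, 2002.

\bibitem[Caponnetto and De~Vito(2007)]{CDV07}
A.~Caponnetto and E.~De~Vito.
\newblock Optimal rates for the regularized least-squares algorithm.
\newblock \emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem[Koltchinskii(2009)]{Kol09}
V.~Koltchinskii.
\newblock Sparse recovery in convex hulls via entropy penalization.
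\newblock \emph{The Annals of Statistics}, 37(3):1332--1359, 2009.

\bibitem[Koltchinskii and Yuan(2008)]{KY08}
V.~Koltchinskii and M.~Yuan.
\newblock Sparse recovery in large ensembles of kernel machines.
\newblock In \emph{Conference on Learning Theory}, pages 229--238, 2008.

\bibitem[Koltchinskii and Yuan(2010)]{KY10}
V.~Koltchinskii and M.~Yuan.
\newblock Sparsity in multiple kernel learning.
\newblock \emph{The Annals of Statistics}, 38(6):3660--3695, 2010.

\bibitem[Lanckriet et~al.(2004)]{Lanckriet04}
G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui, and M.~Jordan.
\newblock Learning the kernel matrix with semidefinite programming.
\newblock \emph{Journal of Machine Learning Research}, 5:27--72, 2004.

\bibitem[Meier et~al.(2009)]{Meier09}
L.~Meier, S.~van~de Geer, and P.~B{\"u}hlmann.
\newblock High-dimensional additive modeling.
\newblock \emph{The Annals of Statistics}, 37(6B):3779--3821, 2009.

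\bibitem[Pinelis(1994)]{Pinelis94}
I.~Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock \emph{The Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Rakhlin and Sridharan(2015)]{RS15}
A.~Rakhlin and K.~Sridharan.
\newblock On equivalence of martingale tail bounds and deterministic regret
inequalities, 2015.
\newblock arXiv:1510.03925.

\bibitem[Raskutti et~al.(2012)]{RWY12}
G.~Raskutti, M.~J. Wainwright, and B.~Yu.
\newblock Minimax-optimal rates for sparse additive models over kernel classes
via convex programming.
\newblock \emph{Journal of Machine Learning Research}, 13:389--427, 2012.

\bibitem[Suzuki and Sugiyama(2013)]{SS13}
T.~Suzuki and M.~Sugiyama.
\newblock Fast learning rate of multiple kernel learning: Trade-off between
sparsity and smoothness.
\newblock \emph{The Annals of Statistics}, 41(3):1381--1405, 2013.

\bibitem[Suzuki et~al.(2011)]{STS11}
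T.~Suzuki, R.~Tomioka, and M.~Sugiyama.
\newblock Sharp convergence rate and support consistency of multiple kernel
learning with sparse and dense regularization, 2011.
\newblock arXiv:1103.5201.

\bibitem[Tops{\o}e(2000)]{Topsoe00}
F.~Tops{\o}e.
\newblock Some inequalities for information divergence and related measures of
discrimination.
\newblock \emph{IEEE Transactions on Information Theory}, 46(4):1602--1609,
2000.

\bibitem[van~de Geer and B{\"u}hlmann(2009)]{GB09}
S.~van~de Geer and P.~B{\"u}hlmann.
\newblock On the conditions used to prove oracle results for the Lasso.
\newblock \emph{Electronic Journal of Statistics}, 3:1360--1392, 2009.

\bibitem[Zhang(2005)]{Zhang05}
T.~Zhang.
\newblock Learning bounds for kernel regression using effective data
dimensionality.
\newblock \emph{Neural Computation}, 17(9):2077--2098, 2005.

\end{thebibliography}

\end{document}
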